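# AN ELEMENTARY PROOF OF THE CHEN–ROCKAFELLAR THEOREM ON FORWARD-BACKWARD SPLITTING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Rockafellar analyzed forward-backward splitting in $\mathbb R^n$ for the sum of a monotone Lipschitz mapping and a maximal monotone mapping, at least one of them strongly monotone, with a symmetric, positive definite implementation matrix. Their theorem gives a Lipschitz constant for the iteration at every step size, identifies the step sizes that make this constant less than one, and minimizes it. We give a short proof of the whole theorem, including the existence of the iterates and of the solution. Writing the two branches of the rate as one maximum reduces the step size analysis to two linear inequalities and the Cauchy–Schwarz inequality. Composing the two steps in reverse order removes the need for sum theorems and for any knowledge of the domain. The only result on monotone mappings that we use is Minty's surjectivity theorem, and its proof is included.

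**Key words.** Forward-backward splitting, maximal monotone mappings, contraction rates, optimal step size

**AMS subject classifications.** 47H05, 47J25, 65K15, 90C25

## 1. INTRODUCTION.

The subject of this paper is the inclusion

$$0\in T(\bar x),\qquad T=T_1+T_2, \tag{1.1}$$

where $T_2:\mathbb R^n\rightrightarrows\mathbb R^n$ is maximal monotone and $T_1$ is single-valued, monotone and Lipschitz continuous on $D=\{x\mid T_2(x)\ne\emptyset\}$. A mapping $M$ is *monotone* if $\langle x-y,u-v\rangle\ge0$ for all pairs $(x,u)$ and $(y,v)$ in its graph. It is *maximal* monotone if, in addition, no pair can be adjoined to the graph without violating this inequality.

The forward-backward method for (1.1) goes back to Lions and Mercier [1] and Passty [2]. Given a step size $\lambda>0$ and a symmetric, positive definite matrix $H$, it iterates the mapping

$$S_\lambda=(H+\lambda T_2)^{-1}(H-\lambda T_1). \tag{1.2}$$

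Suppose that at least one of $T_1$ and $T_2$ is strongly monotone. Chen and Rockafellar [3, Thm. 2.4] found a Lipschitz constant $\theta_\lambda$ for $S_\lambda$ in the norm $\|x\|_H=\langle x,Hx\rangle^{1/2}$, determined when $\theta_\lambda<1$, and minimized $\theta_\lambda$ over $\lambda$.

Their proof has two stages. The first shows that $\bar x$ exists and that $S_\lambda$ is well defined. It extends $T_1$ to the closure of $D$ and draws on four theorems: the almost convexity of $D$ [4], the local boundedness theorem [5], the maximality of a continuous monotone mapping plus a normal cone, and the sum theorem, the last two from [6]. The second stage estimates $S_\lambda$ on two ranges of step sizes. It studies one range by differentiation and the other by a change of parameter, and then merges the conclusions.

The shorter arguments known to us cover parts of the theorem or make other assumptions. Bauschke and Combettes [7, Prop. 26.16] treat a strongly monotone $T_1$ by means of a Lipschitz constant for $T_1$ itself, whereas [3] uses one for the part left after the strong monotonicity is subtracted. Ryu, Hannah and Yin [8] prove the estimate of [7], and its tightness, by plane geometry. Balamurugan and Bach [9] give a simple proof of the optimal rate of [3] when all the strong monotonicity is in $T_2$. Giselsson and Moursi [10] allow it to be shifted between the two mappings, and obtain tight factors under cocoercivity assumptions.

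We prove the full theorem from two observations. The first is that the two formulas for $\theta_\lambda$ are the endpoint values of one expression, and $\theta_\lambda$ is always the larger of them; see (2.7). The Lipschitz bound, the range of contractive step sizes and the optimal step size can all be read from this expression. The second is that the forward and backward steps, composed in reverse order, give a mapping with the same Lipschitz constant that is defined on all of $\mathbb R^n$. Banach's fixed point theorem applies to it even when $D$ is not closed. The existence of $\bar x$ thus follows from the rate estimate, and none of the four theorems above is needed. All that remains of the first stage is Minty's theorem [11], which we prove from the definition of maximality.

The estimates for the two individual steps are classical and are those of [3]. The simplification lies in the rest of the argument, which also has precedents. Solving monotone equations by contraction goes back to Zarantonello [12], and is used for maximal monotone mappings in Brézis [13] and in [7]. The reversed composition was studied as an algorithm by Attouch, Peypouquet and Redont [14]. The proof of Minty's theorem is that of Simons and Zălinescu [15], based on Fitzpatrick's function [16] and written here without subdifferentials.

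Section 2 contains the complete proof. Section 3, which the proof does not use, shows that the maximum defining $\theta_\lambda$ is attained by examples in the plane.

## 2. GLOBAL CONTRACTION ANALYSIS.

**Basic Assumptions (A).** *Let $T_2:\mathbb R^n\rightrightarrows\mathbb R^n$ be maximal monotone with domain $D$, let $T_1:D\to\mathbb R^n$ be single-valued, and let $H$ be a symmetric, positive definite matrix. There are constants $\mu_1,\mu_2,\kappa\ge0$ with $\mu=\mu_1+\mu_2>0$ such that*

$$\widetilde T_1=T_1-\mu_1H\quad\text{and}\quad\widetilde T_2=T_2-\mu_2H\quad\text{are monotone}, \tag{2.1}$$

$$\|\widetilde T_1(x')-\widetilde T_1(x)\|_{H^{-1}}\le\kappa\|x'-x\|_H\quad\text{for all }x,x'\in D. \tag{2.2}$$

These are the assumptions of [3], where $\kappa$ is written $\tilde\kappa_1$, except that we allow $D$ to be a single point. They imply that $T_1$ is monotone and Lipschitz continuous.

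We begin with the fact that makes the backward step possible. It holds for any inner product on $\mathbb R^n$.

**Proposition 2.1** (Minty's theorem). *If $M:\mathbb R^n\rightrightarrows\mathbb R^n$ is maximal monotone, then for every $w$ there is an $x$ with $w\in x+M(x)$.*

*Proof.* Replacing $M$ by $M-w$, we may take $w=0$. Let $G$ be the graph of $M$, which is nonempty by maximality. For $z=(x,u)$ put

$$\Phi(z)=\|x+u\|^2-2\inf_{(y,v)\in G}\langle x-y,u-v\rangle .$$

The infimum is zero on $G$ by monotonicity. Off $G$ it is negative, possibly $-\infty$, by maximality. Hence $\Phi(z)\ge\|x+u\|^2$, with equality on $G$.

Expanding the products shows that $\Phi(z)$ is $\|z\|^2$ plus a supremum of affine functions of $z$. So $\Phi$ is lower semicontinuous and coercive, and it has a finite minimum at some $z=(x,u)$. For $z'=(y,v)\in G$ and $0<\varepsilon<1$, the convexity of that supremum gives

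$$\Phi(z)\le\Phi\big((1-\varepsilon)z+\varepsilon z'\big)\le(1-\varepsilon)\Phi(z)+\varepsilon\Phi(z')-\varepsilon(1-\varepsilon)\|z'-z\|^2 .$$

Subtract $\Phi(z)$, divide by $\varepsilon$ and let $\varepsilon\searrow0$ to get $\Phi(z')\ge\Phi(z)+\|z'-z\|^2$. Therefore $\|y+v\|^2\ge\|x+u\|^2+\|y-x\|^2+\|v-u\|^2$, which rearranges to

$$\langle y+u,\,v+x\rangle\ge\|x+u\|^2\quad\text{for all }(y,v)\in G. \tag{2.3}$$

By maximality, $(-u,-x)\in G$. Taking this pair as $(y,v)$ in (2.3) gives $u=-x$. Thus $(x,-x)\in G$. □

**Theorem 2.2** (the Chen–Rockafellar contraction rate). *Assume (A). Then (1.1) has exactly one solution $\bar x$. For every $\lambda>0$, the mapping $S_\lambda$ is single-valued from $D$ into $D$, has $\bar x$ as its only fixed point, and satisfies*

$$\|S_\lambda(x')-S_\lambda(x)\|_H\le\theta_\lambda\|x'-x\|_H\quad\text{for all }x,x'\in D,$$

*where*

$$\theta_\lambda=\begin{cases}\dfrac{\sqrt{(1-\lambda\mu_1)^2+\lambda^2\kappa^2}}{1+\lambda\mu_2}&\text{if }\lambda^{-1}\ge\mu_1,\\[2ex] \dfrac{\lambda(\kappa+\mu_1)-1}{1+\lambda\mu_2}&\text{if }\lambda^{-1}\le\mu_1.\end{cases} \tag{2.4}$$

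*In particular, $\|S_\lambda(x)-\bar x\|_H\le\theta_\lambda\|x-\bar x\|_H$ on $D$. The constant $\theta_\lambda$ is continuous in $\lambda$, and $\theta_\lambda<1$ if and only if*

$$\lambda^{-1}>\frac{\mu_1-\mu_2}{2}+\frac\kappa2\max\Big\{1,\frac\kappa\mu\Big\}. \tag{2.5}$$

*Its least value is*

$$\bar\theta=\frac{\kappa}{\sqrt{\kappa^2+\mu^2}},\qquad\text{attained only at}\quad\bar\lambda=\frac1{(\kappa^2/\mu)+\mu_1}. \tag{2.6}$$

*When $\kappa=\mu_1=0$, formula (2.6) gives $\bar\lambda=\infty$, as it does in [3], and means that $\theta_\lambda=1/(1+\lambda\mu_2)$ decreases to $0$ as $\lambda\to\infty$.*

*Proof.* We may assume $H=I$. Indeed, give $\mathbb R^n$ the inner product $\langle x,y\rangle_H=\langle x,Hy\rangle$ and replace $T_i$ by $H^{-1}T_i$. This changes neither $S_\lambda$ nor the solutions of (1.1). It turns (A) into the case $H=I$ with the same constants, because $\langle x,H^{-1}w\rangle_H=\langle x,w\rangle$ and $\|H^{-1}w\|_H=\|w\|_{H^{-1}}$.

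Put $t=\lambda^{-1}-\mu_1$, so that $t+\mu=\lambda^{-1}+\mu_2>0$. By (2.4), the product $(t+\mu)\theta_\lambda$ equals $\sqrt{t^2+\kappa^2}$ for $t\ge0$ and $\kappa-t$ for $t\le0$. Hence $\theta_\lambda$ is nonnegative and continuous, and

$$(t+\mu)^2\theta_\lambda^2=\max_{0\le r\le\kappa}\,\big(t^2-2rt+\kappa^2\big), \tag{2.7}$$

the maximum being attained at $r=0$ or $r=\kappa$.

*The Lipschitz bound.* Write $S_\lambda=BF$, where

$$F=\lambda^{-1}I-T_1=tI-\widetilde T_1,\qquad B=(\lambda^{-1}I+T_2)^{-1}.$$

By Proposition 2.1 applied to $\lambda T_2$, every $B(w)$ is a nonempty subset of $D$. For $y\in B(w)$ and $y'\in B(w')$, the monotonicity of $\widetilde T_2$ gives

$$(t+\mu)\|y'-y\|^2\le\langle w'-w,y'-y\rangle\le\|w'-w\|\,\|y'-y\|.$$

So $B:\mathbb R^n\to D$ is single-valued with Lipschitz constant $1/(t+\mu)$. For distinct $x,x'\in D$, let $a=x'-x$ and $b=\widetilde T_1(x')-\widetilde T_1(x)$. Then $r=\langle a,b\rangle/\|a\|^2$ lies in $[0,\kappa]$ by (A), and

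$$\|F(x')-F(x)\|^2=\|ta-b\|^2\le(t^2-2rt+\kappa^2)\|a\|^2\le(t+\mu)^2\theta_\lambda^2\|a\|^2 .$$

Thus $\theta_\lambda$ is a Lipschitz constant both for $BF:D\to D$ and for $FB:\mathbb R^n\to\mathbb R^n$.

*The contractive step sizes.* By (2.7), $\theta_\lambda<1$ exactly when $t^2-2rt+\kappa^2<(t+\mu)^2$ for both $r=0$ and $r=\kappa$. These two inequalities reduce to

$$2t+\mu>\kappa^2/\mu\qquad\text{and}\qquad 2t+\mu>\kappa .$$

Since $2t+\mu=2\lambda^{-1}-(\mu_1-\mu_2)$, together they are (2.5).

*The best step size.* The Cauchy–Schwarz inequality in $\mathbb R^2$, followed by (2.7) with $r=0$, gives

$$\kappa(t+\mu)=(t,\kappa)\cdot(\kappa,\mu)\le\sqrt{t^2+\kappa^2}\,\sqrt{\kappa^2+\mu^2}\le(t+\mu)\,\theta_\lambda\sqrt{\kappa^2+\mu^2}.$$

So $\theta_\lambda\ge\bar\theta$. Equality requires $(t,\kappa)$ to be a multiple of $(\kappa,\mu)$, which means $t=\kappa^2/\mu$. For this $t$ both inequalities are equalities, since the multiplier $\kappa/\mu$ and $t$ are nonnegative. This proves (2.6).

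*The solution.* For every $\lambda>0$, the equation $x=BF(x)$ says that $\lambda^{-1}x-T_1(x)\in\lambda^{-1}x+T_2(x)$, that is, $0\in T(x)$. Choose a $\lambda$ satisfying (2.5). Then $FB$ is a contraction of $\mathbb R^n$, so it has a fixed point $w$ by Banach's theorem. The point $\bar x=B(w)\in D$ satisfies $BF(\bar x)=B(FB(w))=\bar x$. The contraction $BF$ has no other fixed point. □

No proof of Theorem 2.2 can avoid the content of Proposition 2.1, since the proposition is the existence assertion for $H=I$, $T_1(x)=x-w$ and $T_2=M$. The maximality of $T$, by contrast, was never used. In [3, Thm. 2.3] it is the main step toward the existence of $\bar x$. Here it is a consequence.

**Corollary 2.3** (maximality of the sum). *Under (A), the mapping $T$ is strongly monotone and maximal monotone.*

*Proof.* Strong monotonicity holds because $T-\mu H=\widetilde T_1+\widetilde T_2$ is monotone. Suppose that $(x,w)$ satisfies $\langle y-x,v-w\rangle\ge0$ whenever $v\in T(y)$. Assumptions (A) remain valid, with $\mu_1+1$ in place of $\mu_1$, when $T_1$ is replaced by $y\mapsto T_1(y)+H(y-x)-w$. Theorem 2.2 therefore provides a $y$ with $w-H(y-x)\in T(y)$. It follows that $-\|y-x\|_H^2\ge0$, so $y=x$ and $w\in T(x)$. □

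## 3. EXACTNESS OF THE RATE.

The two endpoints in (2.7) correspond to actual mappings. As in [8], these can be written as multiplications by complex numbers.

**Proposition 3.1** (attainment in the plane). *Let $\mu_1,\mu_2,\kappa\ge0$ with $\mu_1+\mu_2>0$, and let $\lambda>0$. There are linear mappings $T_1$ and $T_2$ on $\mathbb R^2$ that satisfy (A) with these constants and $H=I$, and for which $\|S_\lambda(x)\|=\theta_\lambda\|x\|$ for all $x$.*

*Proof.* Identify $\mathbb R^2$ with $\mathbb C$ and let $t=\lambda^{-1}-\mu_1$. Take $\zeta=i\kappa$ if $t\ge0$, and $\zeta=\kappa$ otherwise. The mappings $T_1(x)=(\mu_1+\zeta)x$ and $T_2(x)=\mu_2x$ satisfy (A), because $\operatorname{Re}\zeta\ge0$ and $|\zeta|=\kappa$. The mapping $S_\lambda$ is multiplication by $(t-\zeta)/(t+\mu)$, a number of modulus $\theta_\lambda$. □

In these examples $\bar x=0$. When (2.5) fails, the iterates from any nonzero starting point therefore fail to converge to $\bar x$. Neither (2.4) nor (2.5) can be improved under (A) alone.
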